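# Noise-contrastive Online Change Point Detection with Delay of Order $\sqrt d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online detection of a change between two unknown distributions by means of $d$ fixed features. The known delay bound for the noise-contrastive approach is linear in $d$ and exponential in a uniform bound $B$ on the discriminators. Under the same assumptions, we give a polynomial-time procedure whose delay is of order $\sqrt d$ and linear in $B$. It needs only the features and the confidence level, and it controls false alarms over an infinite horizon. Lower bounds show that the dependence on $d$ and on the Jensen–Shannon divergence is optimal, for early changes as well as late ones. For Hölder log-density ratios, this improves the delay from the estimation rate to the optimal testing rate.

## 1 Introduction

Online change point detection goes back to Page (1954). A statistician receives independent observations $X_1,X_2,\dots$ from a space $\mathsf X$, one at a time. The first $\tau^*$ of them have a density $\mathsf p$ and the rest have a density $\mathsf q$, with respect to a common dominating measure. None of $\mathsf p,\mathsf q,\tau^*$ is known. The goal is a stopping time $\widehat t$ that rarely fires when $\tau^*=\infty$ and has a small delay $\widehat t-\tau^*$ otherwise.

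Puchkin, Goldman, Yakovlev, Dzis and Vinogradova (2022) approach this problem by training logistic discriminators. They fix a feature map $\psi:\mathsf X\to\mathbb R^d$ and a convex compact set $\Theta$ on which $|\theta^\top\psi|\le B$ almost surely, and they put
$$\rho=\min_{\theta\in\Theta}\|\theta^\top\psi-\log(\mathsf p/\mathsf q)\|_{L_2((\mathsf p+\mathsf q)/2)} .$$
Their main result (Theorem 3.3 there) gives two guarantees, each with probability $1-\delta$. Without a change, there is no alarm during $T$ steps. If $\tau^*\ge\tau_{\min}$, the delay is at most $\tau_{\min}$, where
$$\tau_{\min}\asymp\frac{e^B\big(d+\log(T/\delta)\big)+\text{(regret term)}}{\mathrm{JS}(\mathsf p,\mathsf q)-\rho^2/2}.\tag{1}$$
For a $\beta$-Hölder log-ratio in $k$ variables, they deduce a delay of order $\mathrm{JS}^{-1-k/(2\beta)}$, which corresponds to the rate of density estimation.

Other optimality results for online detection concern different regimes. Bhattacharyya and Ramdas (2026) attain the sharp delay $\log\tau^*/\mathrm{KL}(\mathsf q,\mathsf p)$ asymptotically, for a fixed pair of distributions, so the complexity of the model does not enter their limit. Kalinke and Gavioli-Akilagun (2025) measure the change by the maximum mean discrepancy of a fixed kernel. Moen (2025) obtains near-optimal finite-sample delays for mean and covariance changes under Gaussian or sub-Gaussian assumptions.

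For fixed samples, it is well known that testing can be cheaper than estimation (Ingster, 1987; Paninski, 2008). On an alphabet of size $d$, the dependence $\sqrt{d\log(1/\delta)}+\log(1/\delta)$ was found by Diakonikolas et al. (2018), and unequal samples were studied by Bhattacharya and Valiant (2015). Gerber, Han and Polyanskiy (2023) show that classifier-based tests are optimal for discrete, smooth and Gaussian classes. Blanchard and Fermanian (2021) treat Euclidean separation of means for Gaussian or bounded data.

The closest statistic to ours is the covariance-regularized kernel U-statistic of Hagrass, Sriperumbudur and Li (2024). It attains minimax Hellinger rates for bounded kernels and samples of comparable size, under conditions on the spectrum. These results do not give a $\sqrt d$ version of (1). There the law of $\psi(X)$ is essentially arbitrary, and after $\sqrt d$ post-change observations its covariance cannot be estimated.

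We avoid estimating it. We fit a least-squares discriminator and delete the diagonal of its hat matrix. We then show that the remaining sum can be much smaller than the signal only if one of two other observable quantities is large. Both are small when there is no change, so they also serve as alarms.

**Contribution.** Let $L=\log(e\tau^*/\delta)$. Under the assumptions behind (1), we prove the delay bound
$$\widehat t-\tau^*\lesssim\frac{(1+B)\big(\sqrt{dL}+L\big)}{\mathrm{JS}(\mathsf p,\mathsf q)-\rho^2/8},\tag{2}$$
and we also detect changes that occur too early for (1) to apply (Theorem 3.3). Theorem 3.5 gives the corresponding lower bounds. For Hölder log-ratios we obtain the optimal order $\mathrm{JS}^{-1-k/(4\beta)}$, without knowing $\beta$ (Corollary 3.6). Theorem 3.7 removes boundedness altogether, at a higher computational cost. The improvement is in the order of the bounds: our absolute constants are very large, and we report no experiments.

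**Organization of the paper.** Section 2 describes the procedure and Section 3 states its guarantees. The proofs are in the appendices.

**Notation.** We write $\mathrm{JS}(\mathsf p,\mathsf q)=\frac12\mathrm{KL}(\mathsf p,\frac{\mathsf p+\mathsf q}2)+\frac12\mathrm{KL}(\mathsf q,\frac{\mathsf p+\mathsf q}2)$. For a matrix $A$, the pseudo-inverse is $A^+$, the operator norm is $\|A\|$, and the Frobenius norm is $\|A\|_F$. Sums over $i\ne j$ run over ordered pairs. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

## 2 Algorithm description

We first pass from the cross-entropy to a condition on two moments. We then build a test for this condition and turn it into an online procedure.

### 2.1 Noise-contrastive approach with the squared loss

Let $\gamma>0$. We call $(\mathsf p,\mathsf q)$ *$\gamma$-separated* if some $f=\theta^\top\psi$, $\theta\in\mathbb R^d$, satisfies
$$\mathbb E_{\mathsf p}f^2+\mathbb E_{\mathsf q}f^2\le\gamma\le\mathbb E_{\mathsf p}f-\mathbb E_{\mathsf q}f.\tag{3}$$
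The pair is *boundedly $\gamma$-separated* if, in addition, $|f|\le1$ almost surely under both laws. By the Cauchy–Schwarz inequality, (3) forces $\gamma\le2$. Rescaling $f$ shows that both properties persist when $\gamma$ decreases.

**Lemma 2.1.** *Suppose that some $f=\theta^\top\psi$ satisfies $|f|\le B$ almost surely under $\mathsf p$ and $\mathsf q$, and that $\|f-\log(\mathsf p/\mathsf q)\|_{L_2((\mathsf p+\mathsf q)/2)}\le\rho$ with $\rho^2<8\,\mathrm{JS}(\mathsf p,\mathsf q)$. Then $(\mathsf p,\mathsf q)$ is boundedly $\gamma$-separated with*
$$\gamma=\frac{2\big(\mathrm{JS}(\mathsf p,\mathsf q)-\rho^2/8\big)}{B+2}.$$

Condition (3) concerns a single unknown direction. In other directions, $\psi(X)$ need not even have a mean.

### 2.2 The test statistic

Let $n,r\in\mathbb N$ and $N=(r+1)n$. Consider vectors $Z_1,\dots,Z_N\in\mathbb R^d$. We call the first $n$ the *probe* and the other $rn$ the *reference*. Put
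$$\Gamma_0=\sum_{j>n}Z_jZ_j^\top,\qquad \Gamma=\sum_{j\le N}Z_jZ_j^\top,\qquad H_{ij}=Z_i^\top\Gamma^+Z_j.$$
The hat matrix $H$ is an orthogonal projection of rank at most $d$. For $G\succeq0$, define the leverage
$$h(z,G)=z^\top(G+zz^\top)^+z=\sup_{\lambda}\frac{(\lambda^\top z)^2}{(\lambda^\top z)^2+\lambda^\top G\lambda},\qquad 0/0=0.$$
It lies in $[0,1]$ and is non-increasing in $G$. Moreover, $h(z,G)\le1/2$ if and only if $zz^\top\preceq G$.

Let $h_i=h(Z_i,\Gamma_0)$ and $I=\{i\le n:h_i\le1/2\}$. Our statistic is
$$\mathcal T=\max\{U,\,R,\,K/r\},\qquad U=\sum_{i\ne j\in I}H_{ij},\quad R=\sum_{i\ne j\in I}H_{ij}^2,\quad K=\sum_{i\le n}h_i.\tag{4}$$

The maximum over $\theta$ of the quadratic contrast $2\sum_{i\in I}\theta^\top Z_i-\sum_{j\le N}(\theta^\top Z_j)^2$ equals $\sum_{i,j\in I}H_{ij}$. The diagonal of this sum reflects overfitting, and $U$ omits it, as in Chen and Qin (2010). The term $K$ reacts when the probe lies in directions that the reference covers poorly. The term $R$ reacts when probe vectors are strongly aligned with one another. Normalization by a reference sample is a matrix analogue of the flattening of Diakonikolas and Kane (2016).

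### 2.3 The algorithm

Given $t\ge(2r+2)n$, form
$$Z_i=\psi(X_{2rn+i})-\psi(X_{t-n+i})\quad(i\le n),\qquad Z_{n+j}=\psi(X_{2j-1})-\psi(X_{2j})\quad(j\le rn).\tag{5}$$
These vectors use the first $(2r+1)n$ and the last $n$ observations, each once. Let $\mathcal T^{\to}_{t,n}$ be their statistic (4). Let $\mathcal T^{\leftarrow}_{t,n}$ be the same quantity for the reversed sequence $X_t,\dots,X_1$. We scan a geometric grid of window lengths, which is a standard device (see Moen, 2025).

> **Algorithm 2.2.**
>
> **Input:** a feature map $\psi$ and a level $\delta\in(0,1)$.
>
> **For** $t=1,2,\dots$:
> 1. Read $X_t$. Set $L_t=\log(20t^3/\delta)$ and $r_t=\lceil\sqrt{d/L_t}\,\rceil$.
> 2. For each $n\in\{2,4,8,\dots\}$ that divides $t$ and satisfies $(2r_t+2)n\le t$, compute $\mathcal T^{\to}_{t,n}$ and $\mathcal T^{\leftarrow}_{t,n}$ with $r=r_t$.
> 3. If one of them exceeds $20L_t$, stop and return $\widehat t=t$.

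Since only even $t$ are tested, every $\Gamma_0$ is a difference of two cumulative sums. With $\widetilde Z_i=(\Gamma^+)^{1/2}Z_i$, we have
$$U=\Big\|\sum_{i\in I}\widetilde Z_i\Big\|^2-\sum_{i\in I}\|\widetilde Z_i\|^2,\qquad R=\Big\|\sum_{i\in I}\widetilde Z_i\widetilde Z_i^\top\Big\|_F^2-\sum_{i\in I}\|\widetilde Z_i\|^4.$$
One statistic therefore costs $\mathcal O(nd^2+d^3)$ operations, and the first $t$ rounds cost $\mathcal O(td^3+td^2\log t)$ in total.

## 3 Theoretical properties

We begin with a single statistic. When there is no change, the vectors (5) are i.i.d. and symmetric, and nothing else is needed to calibrate the test.

**Theorem 3.1.** *Let $Z_1,\dots,Z_N$ be i.i.d., with $Z_1$ distributed as $-Z_1$. If $L\ge d/r^2$, then $\mathbb P(\mathcal T>20L)\le5e^{-L}$.*

The main technical step is the power bound.

**Theorem 3.2.** *There is an absolute constant $C_0\ge3$ with the following property. Let $Z_1,\dots,Z_N$ be independent, with $Z_1,\dots,Z_n$ identically distributed. Let $L\ge1$, $\gamma>0$ and $0<\eta\le1/(120r)$. Suppose that, for some $\theta$, the variables $\zeta_j=\theta^\top Z_j$ satisfy*
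$$|\zeta_j|\le1/\eta\ \text{ and }\ \mathbb E\zeta_j^2\le2\gamma\quad(j\le N),\qquad\mathbb E\zeta_1\ge\gamma/2.$$
*If $\eta n\gamma\ge C_0L$, then $\mathbb P(\mathcal T\le20L)\le5e^{-L}$.*

The difficulty is the lower tail of $U$. After a change the probe is not symmetric, and $H$ depends on it nonlinearly. Appendix C bounds the relevant exponential moment by an oscillatory Gaussian integral, inside which the observations factorize. We can now state the main result.

**Theorem 3.3.** *There is an absolute constant $C$ such that, for every $\psi$ and $\delta\in(0,1)$, Algorithm 2.2 has the following properties.*

* *If $\tau^*=\infty$, then $\mathbb P(\widehat t<\infty)\le\delta$ for every $\mathsf p$.*

*Suppose instead that $\tau^*<\infty$ and that $(\mathsf p,\mathsf q)$ is boundedly $\gamma$-separated. Put*
$$L=\log\frac{e\tau^*}\delta,\qquad n_*=\frac{\sqrt{dL}+L}{\gamma},\qquad N_*=\frac{d+L}\gamma.$$

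* *If $\tau^*\ge CN_*$, then $\widehat t-\tau^*\le Cn_*$ with probability at least $1-\delta$.*
* *If $\tau^*\ge Cn_*$, then $\widehat t-\tau^*\le CN_*$ with probability at least $1-\delta$.*

**Remark 3.4.** Lemma 2.1 turns the first delay bound into (2). To compare it with (1), take $T\ge\tau^*$, so that the false alarm guarantee there covers the pre-change period. Then $N_*\lesssim(1+B)e^{-B}\tau_{\min}$, so up to an absolute constant our condition on $\tau^*$ is weaker. The delay $n_*$ is smaller than $N_*$ by a further factor of order $\sqrt{1+d/L}$. The last assertion covers changes after about $\sqrt d$ observations, whereas (1) requires at least $d$.

We turn to optimality. A stopping time is *$(T,\delta)$-valid* if $\mathbb P(\widehat t\le T)\le\delta$ for every i.i.d. sequence. Let $\mathcal P(\psi,J)$ consist of the pairs with $\mathrm{JS}(\mathsf p,\mathsf q)\ge J$ for which, almost surely, $\log(\mathsf p/\mathsf q)$ is linear in $\psi$ and bounded by one in absolute value. On this class, Theorem 3.3 applies with $\gamma=2J/3$.

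**Theorem 3.5.** *Let $d\ge2$, $0<J\le1/32$, $\delta\le10^{-3}$ and $c=1/72$, and let $\widehat t$ be $(T,\delta)$-valid. In (a) and (b), let $\mathsf X=\{1,\dots,d\}$ and let $\psi(x)$ be the $x$-th basis vector. In (c), let $\mathsf X=\mathbb R^d$ and $\psi(x)=x$.*

*(a) Let $1\le n\le T/4$ and $\Lambda=\log(T/(n\delta))$. If $n\le c(\sqrt{d\Lambda}+\Lambda)/J$, then $\mathbb P(\widehat t\le\tau^*+n)\le1/2$ for some $\tau^*\in[T/2,T]$ and some pair in $\mathcal P(\psi,J)$.*

*(b) Let $\Lambda=\log(1/\delta)$. If $\tau^*\le c(\sqrt{d\Lambda}+\Lambda)/J$, then $\mathbb P(\widehat t\le T)\le1/2$ for some pair in $\mathcal P(\psi,J)$.*

*(c) If $\tau^*<t\le\min\{T,cd/J\}$, then $\mathbb P(\widehat t\le t)\le1/2$ for some pair in $\mathcal P(\psi,J)$.*

Part (a) matches the delay $n_*$ up to an absolute constant, logarithms included, once $T\ge n_*^2$. Part (b) matches the condition $\tau^*\ge Cn_*$, with $\log(1/\delta)$ in place of $L$. Part (c) uses the fact that the procedure is given only $\psi$, and no set $\Theta$. Ignoring logarithms, the worst case over feature maps is as follows.

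| Location of the change | Optimal delay |
|---|---|
| $\tau^*\ll\sqrt d/J$ | reliable detection is impossible |
| $\sqrt d/J\ll\tau^*\ll d/J$ | $d/J$ |
| $\tau^*\gg d/J$ | $\sqrt d/J$ |

These lower bounds have $B=1$. We do not know whether the factor $1+B$ in (2) is necessary.

Now let $\mathsf X=[-1,1]^k$. For each $j\ge1$, run a copy of Algorithm 2.2 at level $\delta/(2j^2)$ whose features are the $d_j=2^{jk}$ monomials of degree below $2^j$ in each variable. Copy $j$ performs its tests only at times $t\ge d_j$, so finitely many copies are active at once. Stop at the first alarm.

**Corollary 3.6.** *This procedure has false alarm probability at most $\delta$. Suppose that $\log(\mathsf p/\mathsf q)$ agrees almost surely with a function in the $\beta$-Hölder ball of radius $M$, and let $J=\mathrm{JS}(\mathsf p,\mathsf q)>0$. If $\tau^*\ge C'(J^{-k/(2\beta)}+L)/J$, then, with probability at least $1-\delta$,*
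$$\widehat t-\tau^*\le C'\big(J^{-1-k/(4\beta)}\sqrt L+L/J\big).$$
*Conversely, for $J\le c'$, Theorem 3.5(a) holds for the Hölder pairs with divergence at least $J$, with $d$ replaced by $J^{-k/(2\beta)}$ and $c$ by $c'$. The constants $C',c'>0$ depend only on $\beta,k,M$.*

The densities themselves need not be smooth, bounded, or bounded away from zero.

Finally, boundedness can be dropped. Modify step 3 as follows. For each array (5), in either direction, consider all *subarrays* made of half of the probe and half of the reference. Stop if the fraction of subarrays with $\mathcal T>100L_t$ exceeds $e^{-4L_t}$. This rule is not computationally efficient.

**Theorem 3.7.** *For the modified algorithm, Theorem 3.3 holds for all $\gamma$-separated pairs, with a larger absolute constant $C$.*

For example, let $\psi(x)=(1,x^\top)^\top$ and suppose the mean changes by $\Delta$. If the sum of the two covariance matrices is invertible, put $s=\Delta^\top(\Sigma_{\mathsf p}+\Sigma_{\mathsf q})^{-1}\Delta$. Then (3) holds with $\gamma=2s/(2+s)$. This includes Gaussian mean shifts with affine features, which the boundedness assumption of (1) excludes.

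## A Proof of Lemma 2.1

The first step is the argument of Lemma 2.1 of Puchkin et al. (2022). For fixed $x$, the function
$$u\mapsto\mathsf p(x)\log\frac2{1+e^{-u}}+\mathsf q(x)\log\frac2{1+e^{u}}$$
has zero derivative at $\log(\mathsf p(x)/\mathsf q(x))$, and its second derivative is at least $-(\mathsf p(x)+\mathsf q(x))/4$. Apply Taylor's formula at $u=f(x)$ and integrate over $x$. Since $\log\frac2{1+e^{-u}}=\frac u2-\log\cosh\frac u2$, the number $a=\mathbb E_{\mathsf p}f-\mathbb E_{\mathsf q}f$ satisfies
$$\frac a2-(\mathbb E_{\mathsf p}+\mathbb E_{\mathsf q})\log\cosh\frac f2\ \ge\ 2\,\mathrm{JS}(\mathsf p,\mathsf q)-\frac{\rho^2}4>0.$$

For $x\ge0$ we have $\tanh x\ge x/(1+x)$, hence $\log\cosh x\ge x^2/(2+2x)$. Thus $\log\cosh(f/2)\ge f^2/(4B+8)$. It follows that
$$a\ge4\big(\mathrm{JS}(\mathsf p,\mathsf q)-\rho^2/8\big),\qquad\mathbb E_{\mathsf p}f^2+\mathbb E_{\mathsf q}f^2\le(2B+4)a.$$
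So $f/(2B+4)$ is bounded by one and satisfies (3) with the parameter $a/(2B+4)\ge\gamma$. ∎

## B Proof of Theorem 3.1

We use a standard martingale form of Chernoff's bound. Let $\xi_j\in[0,1]$ be a finite adapted sequence, let $S=\sum\xi_j$, and let $\bar S$ be the sum of the conditional means given the past. Since $2^x\le1+x$ and $2^{-x}\le1-x/2$ on $[0,1]$,
$$\mathbb E\,2^Se^{-\bar S}\le1,\qquad\mathbb E\,2^{-S}e^{\bar S/2}\le1,\qquad\mathbb P\Big(S>\tfrac32(\bar S+L)\Big)\le e^{-L}.\tag{6}$$

**Step 1: the bound on $K$.** Write $Y_1,\dots,Y_m$, $m=rn$, for the reference. Put
$$\xi_j=h\Big(Y_j,\sum_{i<j}Y_iY_i^\top\Big),\qquad S=\sum_{m/2<j\le m}\xi_j,\qquad\mu=\mathbb E[h_1\mid Y_1,\dots,Y_m].$$
Let $\mathcal G_j$ be generated by the unordered collection $Y_1,\dots,Y_j$ together with $Y_{j+1},\dots,Y_m$. Then $\xi_j$ is $\mathcal G_{j-1}$-measurable. It is the last diagonal entry of the hat matrix of $Y_1,\dots,Y_j$, so exchangeability gives $\mathbb E[\xi_j\mid\mathcal G_j]\le d/j$. Since $\sum_{m/2<j\le m}1/j\le1$, the first bound in (6), applied in reverse time, gives $\mathbb E2^S\le e^d$.

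In forward time, monotonicity of $h$ shows that each conditional mean is at least $\mu$. Hence $\mathbb E2^{-S}e^{m\mu/4}\le1$. The Cauchy–Schwarz inequality yields $\mathbb Ee^{m\mu/8}\le e^{d/2}$, so $m\mu\le4d+8L$ with probability at least $1-e^{-L}$.

Given the reference, the $h_i$ are independent with mean $\mu$. By (6), with probability at least $1-2e^{-L}$,
$$K\le\tfrac32\big((4d+8L)/r+L\big)\le20rL.$$

**Step 2: the bound on $R$.** Condition on the unordered collection $Z_1,\dots,Z_N$. Then $H_{ij}=P_{\sigma(i)\sigma(j)}$ for a fixed projection $P$ and a uniform permutation $\sigma$. Put
$$w_a=4\sum_{b\ne a}P_{ab}^2=4P_{aa}(1-P_{aa})\in[0,1],\qquad W=\sum_{i\le n}w_{\sigma(i)}.$$
We have $\sum_aw_a\le4d$. For $i\le n$, given the previous values, $\sigma(i)$ is uniform on at least $rn$ indices. By (6), $W\le\frac32(4d/r+L)\le\frac{15}2rL$ with probability at least $1-e^{-L}$.

For the same reason, the variables $4\sum_{j<i}H_{ij}^2\in[0,1]$, $i\le n$, have conditional means at most $W/(rn)$. Their sum is at least $2R$. With probability at least $1-2e^{-L}$, we obtain $R\le\frac34(W/r+L)\le7L$.

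**Step 3: the bound on $U$.** Multiply the probe vectors by independent random signs $\varepsilon_i$. This preserves their joint law with the reference and leaves $I$ and $R$ unchanged. It replaces $U$ by $\varepsilon^\top Q\varepsilon$, where $Q$ is $(H_{ij})_{i,j\in I}$ with its diagonal set to zero. The eigenvalues $\lambda_l$ of $Q$ lie in $[-1,1]$, sum to zero, and satisfy $\sum\lambda_l^2=R$.

Let $g$ be a standard Gaussian vector with signs $\varepsilon$. Then $\mathbb E[g^\top Qg\mid\varepsilon]=\frac2\pi\varepsilon^\top Q\varepsilon$. By Jensen's inequality and the bound $-\log(1-x)\le x+x^2$ for $|x|\le1/2$,
$$\mathbb E_\varepsilon e^{\varepsilon^\top Q\varepsilon/(2\pi)}\le\mathbb E_ge^{g^\top Qg/4}=\prod_l(1-\lambda_l/2)^{-1/2}\le e^{R/8}.$$
Thus $U\le2\pi(L+R/8)$ with probability at least $1-e^{-L}$. On the event of Step 2, this is at most $12L$. A union bound completes the proof. ∎

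## C Proof of Theorem 3.2

The proof rests on two lemmas, stated in the following setting. Let $V_1,\dots,V_m$ be i.i.d. in the Euclidean unit ball, and put
$$H_{ij}=V_i^\top\Big(\mathrm{Id}+\sum_lV_lV_l^\top\Big)^{-1}V_j,\qquad U=\sum_{i\ne j}H_{ij},\qquad R=\sum_{i\ne j}H_{ij}^2.\tag{7}$$
Here $0\preceq H\preceq\mathrm{Id}$ and $H_{ii}\le\|V_i\|^2/(1+\|V_i\|^2)\le1/2$. Let $a_1,a_2,\dots$ be the eigenvalues of $A=m\,\mathbb EV_1V_1^\top$, and let $D=\sum_j\min\{1,a_j^2\}$. Let $L\ge1$.

**Lemma C.1.** *Let $v$ be a fixed vector such that $u_i=v^\top V_i\in[-1,1]$ almost surely. With probability at least $1-2e^{-L}$,*
$$U\ge\sum_i\Big(2u_i-u_i^2-\frac{2|u_i|\,\|V_i\|^2}{1+\|V_i\|^2}\Big)-\|v\|^2-2900D-8L-1.$$

**Lemma C.2.** *With probability at least $1-e^{-L}$, we have $D\le640(R+L)$.*

To apply them, condition on the reference, on $I$, and on the probe vectors outside $I$. The vectors $Z_i$, $i\in I$, are then i.i.d., with the law of $Z_1$ conditioned on $Z_1Z_1^\top\preceq\Gamma_0$. Define
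$$\Gamma_1=\sum_{j\le N,\ j\notin I}Z_jZ_j^\top,\qquad V_i=(\Gamma_1^+)^{1/2}Z_i\quad(i\in I),\qquad v=\eta\,\Gamma_1^{1/2}\theta,\qquad u_j=\eta\zeta_j.$$
For $i\in I$ we have $Z_iZ_i^\top\preceq\Gamma_0\preceq\Gamma_1$. So $Z_i$ lies in the range of $\Gamma_1$, $\|V_i\|\le1$, and the definitions (4) and (7) agree. Furthermore,
$$v^\top V_i=u_i,\qquad\|v\|^2=\sum_{j\le N,\ j\notin I}u_j^2,\qquad\frac{\|V_i\|^2}{1+\|V_i\|^2}=h(Z_i,\Gamma_1)\le h_i.$$
Let $\varkappa=2\cdot10^6$. The lemmas show that, with probability at least $1-3e^{-L}$,
$$U+\varkappa(R+L)\ge2\sum_{i\in I}\big(u_i-|u_i|h_i\big)-\sum_{j\le N}u_j^2.\tag{8}$$
This is trivial if $I$ is empty. From now on, probabilities are unconditional.

For a probe index $i\notin I$ we have $h_i>1/2$, so $u_i-2|u_i|h_i\le0$. Put $y_i=u_i-2|u_i|\mathbf 1\{|\zeta_i|>16\}$. Then
$$\sum_{i\in I}\big(u_i-|u_i|h_i\big)\ge\sum_{i\le n}\big(u_i-2|u_i|h_i\big)\ge\sum_{i\le n}y_i-32\eta K.$$
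The $y_i$ are independent, $|y_i|\le3|u_i|\le3$, and $\mathbb Ey_i\ge\eta(\gamma/2-\mathbb E\zeta_i^2/8)\ge\eta\gamma/4$. Using $e^{-x}\le1-x+x^2$ for $|x|\le1$ and $\eta\le1/120$, we get
$$\mathbb Ee^{-y_i/3}\le1-\eta\gamma/12+2\eta^2\gamma\le e^{-\eta\gamma/15}.$$
Hence $\sum y_i\ge\eta n\gamma/5-3L$ with probability at least $1-e^{-L}$. By (6) and $N\le2rn$, with the same probability,
$$\sum_{j\le N}u_j^2\le6\eta^2rn\gamma+\tfrac32L\le\eta n\gamma/20+\tfrac32L.$$

Insert these bounds into (8) and use $64\eta\le1/r$. With probability at least $1-5e^{-L}$,
$$U+\varkappa(R+L)+K/r\ge\eta n\gamma/3-8L.$$
If $\mathcal T\le20L$, the left side is at most $(40+21\varkappa)L$. This is impossible when $\eta n\gamma\ge C_0L$ with $C_0=2\cdot10^8$. ∎

### C.1 Proof of Lemma C.1

We first remove the directions of large variance. The remaining ones are handled by the following lemma.

**Lemma C.3.** *Let $(W_i,b_i)$, $i\le m$, be i.i.d. with $\|W_i\|\le1$ and $|b_i|\le1$. Suppose that $A'=m\,\mathbb EW_1W_1^\top$ satisfies $\|A'\|\le1/30$. Define $H'$ from the $W_i$ as in (7), and put $w_i=\|W_i\|^2/(1+\|W_i\|^2)$. Then*
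$$\mathbb E\exp\Big\{-\frac12\Big(b^\top H'b-\sum_ib_i^2w_i\Big)\Big\}\le2\exp\{250\|A'\|_F^2\}.$$

Let $E$ be the intersection of $v^\perp$ with the span of the eigenvectors of $A$ whose eigenvalues are at most $1/30$. Its codimension is at most $900D+1$. Let $W_i$ be the orthogonal projection of $V_i$ onto $E$, and let $b_i=(1-u_i)/2$. Then Lemma C.3 applies, and $\|A'\|_F^2\le D$.

We have
$$\sum_{i,j}H_{ij}=\max_\lambda\Big\{\sum_i\big(2\lambda^\top V_i-(\lambda^\top V_i)^2\big)-\|\lambda\|^2\Big\}.$$
Restricting the maximum to $\lambda\in v+E$ gives
$$\sum_{i,j}H_{ij}\ge\sum_i(2u_i-u_i^2)-\|v\|^2+4\,b^\top H'b.$$
By Lemma C.3 and Markov's inequality, with probability at least $1-2e^{-L}$,
$$4\,b^\top H'b\ge\sum_i(1-u_i)^2w_i-2000D-8L.$$

The trace of $H$ is the sum of $s/(1+s)$ over the eigenvalues $s$ of $\sum V_iV_i^\top$. Cauchy's interlacing theorem therefore gives
$$\operatorname{tr}H\le\operatorname{tr}H'+\operatorname{codim}E\le\sum_iw_i+900D+1.$$
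Subtract this from the lower bound on $\sum_{i,j}H_{ij}$. The claim follows from $(1-u_i)^2-1\ge-2|u_i|$ and $\|W_i\|\le\|V_i\|$. ∎

### C.2 Proof of Lemma C.2

If $m\le1$, then $D\le\operatorname{tr}A\le1$ and the claim is trivial. Let $m\ge2$.

**The mean of $R$.** Put $G=(\mathrm{Id}+\sum_{l>2}V_lV_l^\top)^{-1}$, and let $g_{ij}=V_i^\top GV_j$ for $i,j\le2$. By the Woodbury identity,
$$H_{12}=\frac{g_{12}}{(1+g_{11})(1+g_{22})-g_{12}^2},$$
so $|H_{12}|\ge|g_{12}|/4$. Work in an eigenbasis of $A$. The bound $G_{jj}\ge1/(G^{-1})_{jj}$ and Jensen's inequality give $\mathbb EG_{jj}^2\ge(1+a_j)^{-2}$. Consequently,
$$m^2\,\mathbb Eg_{12}^2=\mathbb E\|A^{1/2}GA^{1/2}\|_F^2\ge\sum_j\frac{a_j^2}{(1+a_j)^2}\ge\frac D4,$$
and $\mathbb ER=m(m-1)\mathbb EH_{12}^2\ge D/128$.

**Concentration.** Let $R_l$ be the statistic $R$ recomputed without $V_l$. Put $y=(H_{il})_{i\ne l}$ and $s_l=\|y\|^2$, so that $\sum_ls_l=R$. Since $H^2\preceq H$, we have $s_l\le1/4$.

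Let $Q$ be $(H_{ij})_{i,j\ne l}$ with its diagonal set to zero. Then $-\frac12\mathrm{Id}\preceq Q\preceq\mathrm{Id}$. By the Sherman–Morrison formula, deleting $V_l$ changes $H_{ij}$ into $H_{ij}+\alpha y_iy_j$, where $\alpha=(1-H_{ll})^{-1}\in[1,2]$. Therefore
$$R-R_l=2s_l-2\alpha\,y^\top Qy-\alpha^2\sum_{i\ne j}y_i^2y_j^2\in[-3s_l,\,4s_l].$$
In particular, $|R-R_l|\le1$ and $\sum_l(R-R_l)^2\le4R$.

We use the modified logarithmic Sobolev inequality (Boucheron et al., 2013, Theorem 6.6). If $R$ is a function of independent variables and $R_l$ does not depend on the $l$-th of them, then for all real $\lambda$,
$$\lambda\mathbb E[Re^{\lambda R}]-\mathbb Ee^{\lambda R}\log\mathbb Ee^{\lambda R}\le\sum_l\mathbb E\big[e^{\lambda R}\phi(-\lambda(R-R_l))\big],\qquad\phi(x)=e^x-x-1.$$
Put $F(s)=\log\mathbb Ee^{-sR}$. Since $\phi(x)\le x^2$ for $|x|\le1$, we obtain $sF'-F\le-4s^2F'$ on $(0,1]$. Equivalently, $(F/s)'\le-4F'$. Integration over $(0,1]$ gives $F(1)\le-\mathbb ER/5$. By Markov's inequality, $R\ge D/640-L$ with probability at least $1-e^{-L}$. ∎

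### C.3 Proof of Lemma C.3

The proof combines a version of the sine-Gordon transformation from statistical mechanics (see Fröhlich, 1976) with second-order concentration in the spirit of Bobkov, Chistyakov and Götze (2017). For a standard Gaussian vector $g$ and a $\kappa$-Lipschitz function $F=F(g)$, we use
$$\operatorname{Var}F\le\mathbb E\|\nabla F\|^2,\qquad\mathbb Ee^{s(F-\mathbb EF)}\le e^{\kappa^2s^2/2},\qquad\mathbb Ee^{F-\mathbb EF}\le\mathbb Ee^{\pi^2\|\nabla F\|^2/8}.\tag{9}$$
These are the Poincaré, Gaussian concentration and Maurey–Pisier inequalities (Boucheron et al., 2013, Theorems 3.20 and 5.5; Pisier, 1986, Theorem 2.2).

**Step 1: factorization.** For a vector $z$ and a matrix $S\succeq0$,
$$\mathbb E_g\,e^{\mathrm ig^\top z-g^\top Sg/2}=\det(\mathrm{Id}+S)^{-1/2}e^{-z^\top(\mathrm{Id}+S)^{-1}z/2}.\tag{10}$$
Take $g$ independent of the data, and define
$$\chi_j(g)=c_j\exp\big\{\mathrm ib_jg^\top W_j-(g^\top W_j)^2/2\big\},\qquad c_j=(1+\|W_j\|^2)^{1/2}e^{b_j^2w_j/2}.$$
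By (10), $\mathbb E_g\chi_j=1$. Also $c_j^2\le2\sqrt e\le\bar c^{\,2}$, where $\bar c=\sqrt{10/3}$.

Hadamard's inequality for the Gram matrix gives $\det(\mathrm{Id}+\sum W_jW_j^\top)\le\prod(1+\|W_j\|^2)$. A second use of (10) therefore shows that
$$\exp\Big\{-\frac12\Big(b^\top H'b-\sum_jb_j^2w_j\Big)\Big\}\le\mathbb E_g\prod_j\chi_j(g).$$
Let $\chi(g)$ be the mean of $\chi_1(g)$ over $(W_1,b_1)$. By independence and the bound $x\le e^{x-1}$, the expectation in the lemma is at most
$$\mathbb E_g|\chi(g)|^m\le\mathbb E_ge^{\Psi(g)},\qquad\Psi=\frac m2\big(|\chi|^2-1\big).$$

**Step 2: derivatives of $\Psi$.** For $|b|\le1$, the function $x\mapsto e^{\mathrm ibx-x^2/2}$ and its first two derivatives are bounded in modulus by $1$, $1$ and $2$. So, in every direction $y$,
$$|\chi|\le\bar c,\qquad m|\partial_y\chi|^2\le\bar c^{\,2}\,y^\top A'y,\qquad m|\partial_y^2\chi|\le2\bar c\,y^\top A'y.$$
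It follows that $-10A'\preceq\nabla^2\Psi\preceq10A'$. Hence
$$\|\nabla^2\Psi\|\le1/3,\qquad\|\nabla^2\Psi\|_F\le10\|A'\|_F.$$
The second bound holds because $\operatorname{tr}[(10A'-\nabla^2\Psi)(10A'+\nabla^2\Psi)]\ge0$.

Since $\mathbb E_g\chi=1$, the Poincaré inequality for the real and imaginary parts of $\chi$ gives $\mathbb E\Psi\le\bar c^{\,2}\|A'\|\le1/9$. Since $\chi(-g)=\overline{\chi(g)}$, the function $\Psi$ is even, and $\mathbb E\nabla\Psi=0$. The Poincaré inequality for its partial derivatives then gives $\mathbb E\|\nabla\Psi\|^2\le100\|A'\|_F^2$.

**Step 3: the exponential moment.** The function $Y=\|\nabla\Psi\|-\mathbb E\|\nabla\Psi\|$ is $(1/3)$-Lipschitz. For an independent standard normal $\xi$, the second inequality in (9) yields
$$\mathbb Ee^{5Y^2/2}=\mathbb Ee^{\sqrt5\,\xi Y}\le\mathbb Ee^{5\xi^2/18}=3/2.$$
Finally, $\|\nabla\Psi\|^2\le200\|A'\|_F^2+2Y^2$ and $\pi^2/8\le5/4$. The third inequality in (9) gives
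$$\mathbb Ee^\Psi\le\tfrac32e^{1/9}e^{250\|A'\|_F^2}\le2e^{250\|A'\|_F^2}.\qquad∎$$

## D Proof of Theorem 3.3

At most $2t$ statistics are computed at time $t$, and $L_t\ge d/r_t^2$. By Theorem 3.1, the false alarm probability is at most
$$\sum_t10t\,e^{-L_t}=\frac\delta2\sum_tt^{-2}\le\delta.$$

Call an array (5), forward or reversed, *aligned* if its block of $(2r_t+1)n$ observations lies on one side of the change and its block of $n$ observations lies on the other. Take $\theta$ from (3), with its sign changed for a reversed array. An aligned array then satisfies $\mathbb E\zeta_1\ge\gamma$, $\mathbb E\zeta_j^2\le2\gamma$ and $|\zeta_j|\le2$. Theorem 3.2 with $\eta=1/(120r_t)$ gives the following, with $C_1=120C_0$:
$$\text{an aligned array with }n\gamma\ge C_1r_tL_t\text{ triggers the stopping rule with probability at least }1-\delta.\tag{11}$$
It remains to find such an array in time.

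Put $C=96C_1$ and $\bar r=1+\sqrt{d/L}$. Note that $n_*\ge1$, because $\gamma\le2$. Choose a power of two $n\in[6C_1n_*,12C_1n_*]$. For $\tau^*\le t\le(\tau^*)^2$ we have $L\le L_t\le6L$, and so
$$r_t\le\bar r,\qquad C_1r_tL_t\le C_1\big(\sqrt{dL_t}+L_t\big)\le n\gamma.$$
Also $\bar rn_*=(\sqrt d+\sqrt L)^2/\gamma\le2N_*$, which gives $4\bar rn\le CN_*$.

Suppose that $\tau^*\ge CN_*$. Let $t$ be the least multiple of $n$ with $t\ge\tau^*+n$. Then $t\le\tau^*+2n\le(\tau^*)^2$ and $(2r_t+2)n\le\tau^*$. So the forward array at $(t,n)$ is tested and aligned. By (11), the delay is at most $2n\le Cn_*$ with probability at least $1-\delta$.

Suppose that $\tau^*\ge Cn_*$. Then $\tau^*\ge8n$ and $\bar r\le2n_*\le\tau^*$. Let $t$ be the least multiple of $n$ with $t\ge\tau^*+3\bar rn$. Then $t\le\tau^*+4\bar rn\le(\tau^*)^2$ and $t-\tau^*\ge(2r_t+1)n$. So the reversed array at $(t,n)$ is tested and aligned. By (11), the delay is at most $4\bar rn\le CN_*$ with probability at least $1-\delta$. ∎

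## E Proof of Theorem 3.5

We use the bound $\mathrm{JS}\ge\mathrm{TV}^2/2$, which follows from Pinsker's inequality. Parts (a) and (b) use the mixture of Ingster (1987) and Paninski (2008). In (a), it is combined with a choice of time window as in Lai (1998).

Let $\mathsf p_0$ be a density. Let $\varphi_1,\dots,\varphi_m$ have disjoint supports, with $|\varphi_j|\le1$, $\mathbb E_{\mathsf p_0}\varphi_j=0$ and $\mathbb E_{\mathsf p_0}\varphi_j^2\le1/m$. For $\epsilon\le1/2$ and uniform random signs $\sigma_j$, put $\mathsf p_\sigma=\mathsf p_0(1+\epsilon\sum\sigma_j\varphi_j)$. Let $\mathcal L$ be the likelihood ratio of $\mathbb E_\sigma\mathsf p_\sigma^{\otimes n}$ to $\mathsf p_0^{\otimes n}$, and let $x=n\epsilon^2$. Then
$$\mathbb E_{\mathsf p_0}\mathcal L^2=\mathbb E_{\sigma,\sigma'}\Big(1+\epsilon^2\sum_j\sigma_j\sigma_j'\mathbb E_{\mathsf p_0}\varphi_j^2\Big)^n\le\cosh^m(x/m)\le e^{\min\{x,\ x^2/(2m)\}}.$$
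In particular,
$$n\epsilon^2\le(\sqrt{m\Lambda}+\Lambda)/4\quad\text{implies}\quad\mathbb E_{\mathsf p_0}\mathcal L^2\le e^{\Lambda/2}.\tag{12}$$

Take $m=\lfloor d/2\rfloor\ge d/3$, let $\mathsf p_0$ be uniform on $\{1,\dots,2m\}$, and set $\varphi_j=\mathbf 1_{\{2j-1\}}-\mathbf 1_{\{2j\}}$ and $\epsilon^2=8J$. Then $\mathrm{TV}(\mathsf p_0,\mathsf p_\sigma)=\epsilon/2$ and $|\log(\mathsf p_\sigma/\mathsf p_0)|\le\log2$. So $(\mathsf p_0,\mathsf p_\sigma)$ and $(\mathsf p_\sigma,\mathsf p_0)$ both belong to $\mathcal P(\psi,J)$. The hypothesis of (12) holds whenever $n\le c(\sqrt{d\Lambda}+\Lambda)/J$.

**(a)** The interval $[T/2,T]$ contains at least $T/(4n)$ disjoint integer windows $(\tau,\tau+n]$. Under i.i.d. sampling from $\mathsf p_0$, one of them contains $\widehat t$ with probability at most $4n\delta/T=4e^{-\Lambda}$. Place a change from $\mathsf p_0$ to $\mathsf p_\sigma$ at its left endpoint. By (12) and the Cauchy–Schwarz inequality,
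$$\mathbb E_\sigma\mathbb P(\widehat t\le\tau^*+n)\le\delta+2e^{-\Lambda/4}\le\delta+2(\delta/4)^{1/4}<1/2.$$

**(b)** Let the law change from $\mathsf p_\sigma$ to $\mathsf p_0$, and apply (12) with $n=\tau^*$. This gives $\mathbb E_\sigma\mathbb P(\widehat t\le T)\le(\delta e^{\Lambda/2})^{1/2}=\delta^{1/4}<1/2$.

**(c)** We hide the change in a random direction of small variance. A similar construction appears in Haghifam, Smith and Ullman (2025, Appendix B). For a unit vector $v$ and $\epsilon>0$, let
$$X=\xi\big(\epsilon sv+(\mathrm{Id}-vv^\top)g\big).$$
Here $\xi$ is Bernoulli with mean $18J$, $g$ is standard Gaussian, $s=\pm1$, and the three are independent. Let $\mathbb P(s=1)$ be $2/3$ under $\mathsf p$ and $1/3$ under $\mathsf q$. Then $\log(\mathsf p/\mathsf q)(x)=\epsilon^{-1}(\log2)\,v^\top x$, which is almost surely at most $\log2$ in absolute value. The divergence $\mathrm{JS}(\mathsf p,\mathsf q)$ equals $18J$ times that of the two laws of $s$, and the latter is at least $1/18$. So the pair belongs to $\mathcal P(\psi,J)$.

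Draw $v$ uniformly from the sphere, and condition on $(\xi_i,s_i)_{i\le t}$. Let $m=\sum\xi_i$. By Markov's inequality, $m\le d-1$ with probability at least $3/4$. The joint law of the $m$ nonzero observations is orthogonally invariant, so it is obtained from the law of their Gram matrix by a fixed Markov kernel.

That Gram matrix is $\epsilon^2(s_is_j)$ plus an $m\times m$ Wishart matrix with $d-1$ degrees of freedom. For $1\le m\le d-1$ the Wishart law has a density, and translation is continuous in $L_1$. Hence, as $\epsilon\to0$, the conditional law of the data converges in total variation to a limit that does not depend on the signs. The case $m=0$ is trivial.

There are finitely many values of $(\xi_i,s_i)_{i\le t}$, and the change does not affect the law of the $\xi_i$. Comparing with i.i.d. sampling from $\mathsf p$, we get $\mathbb E_v\mathbb P(\widehat t\le t)\le\delta+1/4+o(1)$. It remains to choose $\epsilon$ small and then a suitable $v$. ∎

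## F Proof of Corollary 3.6

The levels $\delta/(2j^2)$ sum to less than $\delta$, which gives the false alarm bound. Below, constants depend on $\beta,k,M$.

By Jackson's theorem, the features of copy $j$ approximate every function in the Hölder ball with uniform error $\mathcal O(2^{-j\beta})$. Take the least $j$ for which this bound is at most $\sqrt J$. Then $d_j=\mathcal O(J^{-k/(2\beta)})$. Lemma 2.1 applies with $B=M+1$ and $\rho^2=J$, so $\gamma$ is a constant multiple of $J$.

For large $C'$, we have $j\le d_j\le\tau^*$. Thus copy $j$ is active after the change, and $\log(2ej^2\tau^*/\delta)\le3L$. The proof of Theorem 3.3 uses only a test made after the change, so it gives the stated delay.

For the lower bound, let $\mathsf p_0$ be uniform. Fix a nonzero smooth function $\varphi$ with compact support in $(-1,1)^k$, zero integral, and $|\varphi|\le1$. Split the cube into $m=l^k$ equal cubes, and let $\varphi_j$ be the rescaled copy of $\varphi$ on the $j$-th one. With $\epsilon=\sqrt{8J}/\mathbb E_{\mathsf p_0}|\varphi|$, Pinsker's inequality gives $\mathrm{JS}(\mathsf p_0,\mathsf p_\sigma)\ge J$.

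Each derivative of $\epsilon^{-1}\log(1\pm\epsilon\varphi)$ is bounded uniformly in $\epsilon\le1/2$. So the Hölder norm of $\log(\mathsf p_0/\mathsf p_\sigma)$ is $\mathcal O(\epsilon l^\beta)$. For small $J$, we may therefore take $l$ of order $J^{-1/(2\beta)}$. Now (12) and the proof of Theorem 3.5(a) apply with $m$ of order $J^{-k/(2\beta)}$. ∎

## G Proof of Theorem 3.7

Fix an array, and write $L=L_t$ and $r=r_t$. Without a change, Theorem 3.1 with $5L$ in place of $L$ shows that the fraction of subarrays with $\mathcal T>100L$ has mean at most $5e^{-5L}$. By Markov's inequality, the array triggers an alarm with probability at most $5e^{-L}$, as before. By Appendix D, it remains to prove (11), now with $C_1=400C_0^2$.

Consider an aligned array. Rescale $f$ so that $n\gamma=C_1rL$, and put $\eta=1/(40C_0r)$. Call $Z_j$ an outlier if $|\zeta_j|>1/\eta$. The expected number of outliers is at most $4rn\gamma\eta^2=L$. By (6), there are at most $3L$ of them with probability at least $1-e^{-L}$.

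A uniformly chosen half of $m$ items avoids $l\le m/4$ given items with probability
$$\prod_{0\le i<l}\frac{m/2-i}{m-i}\ge3^{-l}.$$
Since $\gamma\le2$, we have $n\ge12L$. So, on the event above, a fraction at least $3^{-3L}$ of the subarrays contain no outlier.

Let $\widetilde Z_j=Z_j\mathbf 1\{|\zeta_j|\le1/\eta\}$. Then $\mathbb E\,\theta^\top\widetilde Z_1\ge\gamma-2\eta\gamma\ge\gamma/2$, and $\eta(n/2)\gamma=5C_0L$. Theorem 3.2, with $5L$ in place of $L$, applies to each fixed subarray of the $\widetilde Z_j$. By Markov's inequality, with probability at least $1-5e^{-L}$, at most a fraction $e^{-4L}$ of these truncated subarrays have $\mathcal T\le100L$.

A subarray without outliers coincides with its truncation. Hence, with probability at least $1-6e^{-L}\ge1-\delta$, the fraction of original subarrays with $\mathcal T>100L$ is at least $3^{-3L}-e^{-4L}$. This exceeds $e^{-4L}$, because $e^4/27>2$ and $L\ge1$. Thus (11) holds. ∎
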